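\documentclass[twocolumn,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newenvironment{pf}[1][Proof]{\par\noindent{\it #1.}\ }{\hfill$\square$\par\medskip}
\begin{document}

\title{Infinitely Many Attractors in a Two-Channel Minority Game\\ with Random Tie-Breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the Minority Game with Errors, in which the two strategies of each agent read two channels whose signals occasionally differ. For two signals, Lee and Wong found four attractors and attributed this finiteness to antipersistence. We show that antipersistence gives no such bound in a finite population that breaks ties by coin tossing. With three or more signals and an error every $\tau\ge3$ steps, every antipersistent population almost surely reaches infinitely many attractors. Large random populations are antipersistent with high probability. With two signals the same conclusion holds for asymptotically at least half of all samples, and for more than $49.99\%$ of them at the simulated size $N=511$, but not for all. We also determine how long the four-attractor picture lasts. For two signals, fixed odd $\tau$ and asymptotically half of the samples, the two channels first become separated by $M\ge4$ after a mean time $2^{(M-3)(N/8+o(N))}$, and typical samples are never faster on this scale.
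\end{abstract}

\maketitle

\section{Introduction}

The Minority Game (MG) describes agents who compete for a limited resource by trying to avoid the crowd~\cite{CZ}. When the agents are many and the signals are few, a decision that has just won attracts a crowd and loses when the same signal returns. This {\it antipersistence}~\cite{CM} acts as a restoring force on the payoffs. For a single channel of signals it is well understood. Jefferies, Hart and Johnson~\cite{JHJ} separated the restoring force from the noise made by agents who toss coins between tied strategies. Wawrzyniak and Wi\'slicki~\cite{WW} represented the crowded game as a finite Markov chain. Acosta {\it et al.}~\cite{ACGM} proved, for a population containing every pair of strategies, that the coin tossers are too few to overturn an antipersistent outcome.

Lee and Wong~\cite{LW} asked whether this stability survives errors in the signals. They fed the two strategies of each agent from two nearly identical channels, and observed that errors move the system among only four attractors. Their analysis, which takes all pairs of strategies to be equally frequent, shows how antipersistence stops the sequence at the fourth. We know of no later published work on the attractors of this model.

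Here we determine how far that conclusion extends to the finite game. In the fourth attractor the margin of the majority and the number of coin tossers are both $N/8$ to leading order, so the single-channel argument is exactly marginal. We show that the resulting leak can be repeated indefinitely, and we compute its rate for two signals. The results concern the usual rule that each tie is broken by a fresh coin. We also show that, for two signals, the four-stage bound becomes permanent in most large samples if each agent's tie preference is fixed once and for all.

\section{The Two-Channel Game}

There are $N$ agents, with $N$ odd, and $D\ge2$ signals. At each step the channel Exo-1 shows an independent uniform signal $\mu\in\{0,\dots,D-1\}$. The channel Exo-2 shows the same signal, except at an {\it error}, when it shows one of the other $D-1$ uniformly. We fix an integer $\tau\ge3$. In the {\it periodic schedule}, used in~\cite{LW}, errors occur at steps $\tau,2\tau,\dots$. In the {\it random schedule} each step is independently an error with probability $1/\tau$.

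Write $\mu$ for signal $\mu$ on Exo-1 and $\mu'$ for the same signal on Exo-2. These $2D$ symbols form the set $V$ of {\it sites}, and $\mu,\mu'$ are {\it partners}. A {\it link} is a pair of sites on different channels. It is {\it regular} if they are partners and an {\it error link} otherwise. Each step plays one link.

An agent has a {\it type} $x\in\{\pm1\}^V$. Her first strategy answers $x_\mu$ to the signal $\mu$ on Exo-1, and her second answers $x_{\nu'}$ to the signal $\nu$ on Exo-2. A {\it population} is any list of $N$ types. A {\it random sample} has independent uniform types.

Let $K_p$ count the wins minus the losses of decision $+1$ over the steps at which site $p$ was shown. The {\it state} is the integer vector
\begin{equation}
z_\mu=K_\mu,\qquad z_{\mu'}=-K_{\mu'},\qquad \sum_{p\in V}z_p=0 .
\end{equation}
Initially $z=0$. The cumulative payoffs of an agent's strategies are $\Omega_1=\sum_\mu x_\mu K_\mu$ and $\Omega_2=\sum_\mu x_{\mu'}K_{\mu'}$, so that $\Omega_1-\Omega_2=x\cdot z$. She uses the strategy with the larger payoff and tosses a fresh fair coin at a tie. Reference~\cite{LW} speaks of a random choice at ties without further detail; the fresh coin is the rule of~\cite{JHJ,WW,ACGM}. If $A$ is the sum of the decisions when $\{\mu,\nu'\}$ is played, then
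\begin{equation}
z\ \longrightarrow\ z-\sgn(A)\,(e_\mu-e_{\nu'}),
\end{equation}
where $e_p$ is a unit vector. We call a step $e_p-e_q$ {\it possible} at $z$ if it has positive probability when the link $\{p,q\}$ is played there, and {\it certain} if this probability is one.

The {\it separations} $\Delta_\mu=z_\mu+z_{\mu'}$ change only at errors. An {\it attractor} is a finite closed communicating class of the error-free dynamics, so it has a definite vector of separations. The game {\it reaches} an attractor when it enters a state from which the error-free dynamics can lead into that attractor. For $D=2$ we write $m=\Delta_0=-\Delta_1$. The blue, red, green and pink attractors of~\cite{LW} have $|m|=0,1,2,3$.

A population is {\it antipersistent} if, at every integer vector $z$ with sum zero and on every link,
\begin{equation}
z_p<0<z_q\ \Longrightarrow\ e_p-e_q\ \text{is certain}.
\label{anti}
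\end{equation}
In words, a decision favored by the records of both current signals is sure to lose. Without errors, this forces every second occurrence of a signal to reverse the outcome of the previous one.

\section{Main Results}

We address three questions.
\begin{enumerate}
\item Can any choice of strategies confine the game?
\item Does antipersistence confine it when errors are far apart?
\item If not, how long does the confinement last?
\end{enumerate}
The first answer needs no assumption on the population.

\begin{theorem}\label{all}
Consider any population of odd size under the random schedule.

(a) If $D\ge2$, infinitely many states are accessible from $z=0$.

(b) If $D\ge3$, states with arbitrarily large separations are accessible from $z=0$.
\end{theorem}

Our main tool is the sum of the agents' best payoffs, a convex function of the kind used to analyze fictitious play~\cite{Robinson}:
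\begin{equation}
F(z)=\sum_{\rm agents}\max(\Omega_1,\Omega_2),\qquad c(p,q)=F(e_p-e_q).
\end{equation}
For $D=2$ we say that the population {\it has a ladder} if
\begin{equation}
\min\{c(0,1'),c(0',1)\}<\min\{c(0,1),c(0',1')\}.
\label{ladder}
\end{equation}

\begin{theorem}\label{inf}
Consider either schedule, with any $\tau\ge3$.

(a) Let the population be antipersistent. If $D\ge3$, or if $D=2$ and it has a ladder, then almost surely the separations are unbounded and the game reaches infinitely many attractors.

(b) A random sample fails to be antipersistent with probability at most
\begin{equation}
2D^2\,2^{4^{D-1}}\exp(-2^{3-4D}N).
\label{fail}
\end{equation}
For $D=2$ it has a ladder with probability exactly $1/2$.
\end{theorem}

For $N=511$ and $D=2$, the bound (\ref{fail}) is below $2\times10^{-5}$. Thus, at the parameters simulated in~\cite{LW}, including $\tau=10^4$, more than $49.99\%$ of the samples reach infinitely many attractors.

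The next result explains why simulations of large populations miss them. For $D=2$, call a population {\it well mixed} if the number of agents of each of the 16 types is within $N^{3/5}$ of $N/16$. A random sample is well mixed with probability tending to one. Let $t_M$ be the first time at which $|m|=M$.

\begin{theorem}\label{time}
Let $D=2$, with the periodic schedule. There is $N_0(\tau)$ such that the following hold for every well-mixed population with $N\ge N_0(\tau)$ and every $M\ge4$.

(a) For all $t\ge1$,
\begin{equation}
\Pr(t_M\le t)\le t\,2^{-(M-3)(N/8-N^{2/3})}.
\end{equation}

(b) If $\tau$ is odd and the population has a ladder, then
\begin{equation}
\E\,t_M\le 2^{(M-3)(N/8+N^{2/3})}.
\end{equation}
\end{theorem}

The constant $1/8$ is therefore optimal. In case (b), Markov's inequality and the Borel--Cantelli lemma show that almost surely every limit point of $(\log_2t_M)/M$ lies within $N^{2/3}$ of $N/8$. The number of stages visited by time $t$ thus grows as $(8/N)\log_2t$, with a relative error that vanishes for large $N$.

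Finally, the case $D=2$ does need a condition on the sample, and the tie rule matters.

\begin{theorem}\label{limits}
Let $D=2$.

(a) With probability bounded away from zero as $N\to\infty$, a random sample has $|m|\le2$ at all times, whatever the signals and coins.

(b) Suppose instead that each agent tosses one coin at the start and follows it at every tie. With probability at least $1-1000e^{-N/128}$ over the sample and these coins, $|m|\le3$ at all times, whatever the signals.
\end{theorem}

\section{Attendance Analysis}

For $T\subseteq V$ write $z(T)=\sum_{p\in T}z_p$. An agent who answers $+1$ exactly on $T$ has $x\cdot z=2z(T)$. Hence
\begin{equation}
F(z)=\Lambda(z)+\sum_{\rm agents}|z(T)|,
\label{Fform}
\end{equation}
where $\Lambda=\frac12\sum(\Omega_1+\Omega_2)$ is linear. In particular $F(y+y')\le F(y)+F(y')$.

Let $n_T$ be the number of agents whose set is $T$ or $V\setminus T$. Put $\sigma(y)=1$ for $y\ge0$ and $\sigma(y)=-1$ for $y<0$. For $d=e_p-e_q$, Eq.~(\ref{Fform}) gives
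\begin{multline}
F(z+d)-F(z)\\
=\Lambda(d)+\sum_{S\subseteq V\setminus\{p,q\}}n_{S\cup\{p\}}\,\sigma\big(z_p+z(S)\big).
\label{inc}
\end{multline}
If two states $y,y'$ differ by some $e_p-e_q$, the integers $y(T)$ and $y'(T)$ differ by at most one and cannot have opposite signs. For such states,
\begin{equation}
F(ay+by')=aF(y)+bF(y')\qquad(a,b\ge0).
\label{add}
\end{equation}

\begin{lemma}\label{rule}
Let $d=e_p-e_q$, where $\{p,q\}$ is a link. Then $F(z+d)-F(z)$ is a sum of one term $\pm1$ per agent, and so is odd. The step $d$ is possible at $z$ if and only if $F(z-d)>F(z)$. It is certain if and only if $F(z+d)<F(z)$.
\end{lemma}

\begin{pf}
Take $d=e_\mu-e_{\nu'}$. Adding $d$ changes an agent's payoffs by $x_\mu$ and $x_{\nu'}$. The payoffs differ by an even number. If they are unequal, their maximum therefore changes by her decision. If they are equal, it changes by the larger of her two available decisions. So $F(z+d)-F(z)$ is the largest value of $A$ over the outcomes of the coins. Likewise $F(z)-F(z-d)$ is the smallest. The step is $d$ when $A<0$ and $-d$ when $A>0$, which proves the claims for both directions.
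\end{pf}

Thus any certain step can be followed by a second step in the same direction. Applying (\ref{anti}) at $z-(e_p-e_q)$, we find that in an antipersistent population, on every link,
\begin{equation}
z_p\le0\le z_q\ \Longrightarrow\ e_p-e_q\ \text{is possible}.
\label{poss}
\end{equation}

We use Hoeffding's inequality~\cite{Hoeffding} in the following form. A sum of $N$ independent $\pm1$ variables with common mean $\theta\ne0$ fails to have the sign of $\theta$ with probability at most $e^{-N\theta^2/2}$.

\medskip
\begin{pf}[Proof of Theorem~\ref{inf}(b)]
By Lemma~\ref{rule}, antipersistence means that (\ref{inc}) is negative on every link with $z_p<0<z_q$. In a random sample $\E\Lambda=0$ and $\E n_T=2^{1-2D}N$. Pair each $S$ with its complement in $V\setminus\{p,q\}$. The two arguments of $\sigma$ add up to $z_p-z_q<0$, so at least one is negative. For $S=\emptyset$ they are $z_p$ and $-z_q$, and both are negative. The mean of (\ref{inc}) is therefore at most $-2^{2-2D}N$.

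There are $2D^2$ directed links, and for each there are at most $2^{4^{D-1}}$ patterns of the signs $\sigma$. Hoeffding's inequality and a union bound give (\ref{fail}).

Now let $D=2$. One agent contributes to the vector $\big(c(0,1'),c(0',1'),c(0',1),c(0,1)\big)$ the entries
\begin{gather*}
\max(x_0,x_{1'}),\quad \max(0,x_{1'}-x_{0'}),\\
\max(-x_1,-x_{0'}),\quad \max(x_0-x_1,0).
\end{gather*}
Modulo constant vectors, the 16 types give each of the four cyclic shifts of $(1,0,-1,0)$ three times, and each of $(1,0,1,0)$ and $(0,1,0,1)$ twice. The law of the sum, modulo constants, is thus invariant under a cyclic shift. This shift exchanges the two sides of (\ref{ladder}). The two sides differ by an odd number, so (\ref{ladder}) has probability $1/2$.
\end{pf}

\section{Ladders in the Payoff Space}

The escape takes place along a direction $e_i-e_l$ on which $F$ is smaller than on neighboring directions. The game can overshoot at a site whose record is zero, and the ensuing descent of $F$ deposits the overshoot at $i$ and $l$. The following lemma gives the two steps involved. It holds for every population.

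\begin{lemma}\label{steps}
Let $\rho=e_i-e_l$ with $i\ne l$. Let $\{i,j\}$ and $\{k,l\}$ be links with $j,k\notin\{i,l\}$, where $j=k$ is allowed. Suppose that
\begin{equation}
c(j,l)>c(i,l),\qquad c(i,k)>c(i,l).
\label{local}
\end{equation}
Then for every integer $L\ge0$:

(a) the step $\alpha=e_i-e_j$ is possible at $L\rho$, and at $L\rho+e_j-e_h$ for any $h\notin\{i,j,l\}$;

(b) the step $\beta=e_k-e_l$ from $L\rho+e_i-e_k$ to $(L+1)\rho$ is certain.
\end{lemma}

\begin{pf}
(a) Use (\ref{inc}) with $p=j$ and $q=i$. At the state $\rho$, the sign $\sigma$ is $+1$ exactly when $l\notin S$. At each state $z$ in (a), we have $z_j+z(S)\ge0$ whenever $l\notin S$. Every sign at $z$ is therefore at least as large as at $\rho$, and
\[
F(z-\alpha)-F(z)\ge c(j,l)-c(i,l)>0 .
\]

(b) By (\ref{add}),
\[
F(L\rho+e_i-e_k)=Lc(i,l)+c(i,k)>F((L+1)\rho).
\]
Lemma~\ref{rule} completes both parts.
\end{pf}

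\begin{pf}[Proof of Theorem~\ref{all}]
Every finite sequence of links has positive probability, so it suffices to find a path of possible steps. Call an ordered pair of distinct sites {\it admissible}, requiring in part (b) that they are not partners. Choose an admissible $(i,l)$ minimizing $c(i,l)$, and put $\rho=e_i-e_l$. If $\{i,j\}$ and $\{k,l\}$ are links and $(j,l)$, $(i,k)$ are admissible, then (\ref{local}) holds, because the differences are nonnegative and odd.

Suppose first that $i,l$ lie on one channel. Take $j=k$ on the other channel, belonging in part (b) to a third signal. Lemma~\ref{steps} gives, for all $L\ge0$,
\[
L\rho\to L\rho+e_i-e_j\to(L+1)\rho .
\]

Suppose next that $i,l$ lie on different channels. Take $j\ne l$ on the channel of $l$, and $k\ne i$ on the channel of $i$. In part (b), let $j$ be the partner of $i$ and let $k$ belong to a third signal. Then $(j,l)$, $(i,k)$ and $(k,j)$ are admissible. Put $\rho'=e_k-e_j$ and $r=\rho+\rho'$. The difference $F(r)-F(\rho)$ is odd, so there are two cases.

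If $F(r)>F(\rho)$, then
\[
F(L\rho+\rho')-F(L\rho)\ge F(r)-F(\rho)>0,
\]
by (\ref{add}) for $L\ge1$ and by subadditivity for $L=0$. The step $-\rho'$ is therefore possible at $L\rho$, and Lemma~\ref{steps} continues the path:
\begin{equation}
L\rho\to L\rho+e_j-e_k\to L\rho+e_i-e_k\to(L+1)\rho .
\label{cycle}
\end{equation}

If $F(r)<F(\rho)$, then also $F(r)<F(\rho')$, by minimality. As before,
\begin{align*}
F(Lr-\rho)-F(Lr)&\ge F(\rho')-F(r)>0,\\
F(Lr+\rho)-F((L+1)r)&=F(\rho)-F(r)>0 .
\end{align*}
Hence $Lr\to Lr+\rho\to(L+1)r$ is possible.

In every case all positive multiples of $\rho$, or all those of $r$, are accessible. In part (b) both vectors have a nonzero separation.
\end{pf}

We now turn to periodic errors. A {\it period} consists of $\tau-1$ regular steps followed by an error. We must show that the game can wait on a ladder between errors, and that it can always find the foot of the ladder again.

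Put $P=\frac12\sum_p|z_p|$. Call a link {\it empty} if both its coordinates vanish, and {\it opposed} if one is positive and the other negative. Call the step $e_p-e_q$ {\it calm} unless $z_p\ge0\ge z_q$ on a nonempty link. A calm step lowers $P$ by one on an opposed link, raises it by one on an empty link, and otherwise preserves it. In the last case the link does not become opposed. By (\ref{poss}), an antipersistent population can always make a calm step on the link played.

\begin{lemma}\label{descent}
The links of one period can be chosen adaptively so that, if all steps are calm, the period takes $P$ to at most $\max(P-1,1)$.
\end{lemma}

\begin{pf}
Choose an opposed link of the required kind whenever there is one, and never choose an empty link unless $z=0$. Then $P$ can increase only from $0$ to $1$. It remains to treat the case in which $P\ge2$ and no opposed regular link is available at step $\tau-1$.

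Let $a\le b$ be the sums of $|z_p|$ over the two channels at that step, so that $a+b\ge4$. We choose the link so that afterwards both channels carry a nonzero coordinate. If $a\ne1$, any nonempty regular link does this. If $a=1$, the other channel has $b\ge3$ and coordinate sum $\pm1$, so it has at least two nonzero coordinates. Play the regular link through one whose partner is zero.

Since $z$ has sum zero and both channels are now nonzero, some link is opposed. No regular link has become opposed. The opposed link is thus an error link, and playing it lowers $P$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{inf}(a)]
The paths below follow the periodic schedule, so they also have positive probability under the random one.

{\it Climbing.} Minimize $c(i,l)$ over $i\in\{0,0'\}$ and $l\in\{1,1'\}$. Let $j,k$ be the partners of $i,l$. Then (\ref{local}) holds, and $\alpha,\beta$ are regular steps. Put $W_L=\{L\rho,L\rho+\alpha\}$. The game can alternate between the two states of $W_L$ for any number of regular steps: $\alpha$ is possible by Lemma~\ref{steps}, and $-\alpha$ by (\ref{poss}). The same is true of $W_L+e_j-e_h$ for $h\notin\{i,j,l\}$.

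If $i,l$ lie on different channels, then $\{j,k\}$ is an error link. On $W_L$ we have $z_j\le0=z_k$, so the next error can make the step $e_j-e_k$. By (\ref{ladder}), this case applies when $D=2$.

Otherwise $D\ge3$. Let $h$ be the site of signal $2$ on the channel of $i$ and $l$. By (\ref{poss}), the next error can make the step $e_j-e_h$. The game then waits, and the following error can make the step $e_h-e_k$.

Either way the game arrives in $W_L+e_j-e_k$ just after an error. At most two regular steps then lead to $(L+1)\rho$, and $\tau-1\ge2$ are available. Hence arbitrarily large separations are accessible from $0$, starting at any point of a period.

{\it Returning.} From any state, Lemma~\ref{descent} leads to $P\le1$ at the end of a period. Suppose the state is then $e_p-e_q$. If $p,q$ are partners, one regular step gives $0$. Otherwise, by (\ref{poss}), the entry $+1$ can hop between $p$ and its partner until the next error. That error can move it to $q$ or to the partner of $q$. At most one more step gives $0$.

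{\it Escaping almost surely.} Fix $M$ and let $B$ be the set of states with all $|\Delta_\mu|\le M$. Observe the game at multiples of $\tau$. We have shown that this Markov chain can leave $B$ from every state.

Let $z\in B$ and $|z_\mu|>M+\tau$. The link $\{\mu,\mu'\}$ then stays opposed for the next $\tau$ steps. By (\ref{anti}), each regular step with signal $\mu$ lowers $|z_\mu|$ by one. Each error with $\mu$ on Exo-1 raises it by at most one. The expected change of $z_\mu^2$ over these steps is therefore at most
\[
-2|z_\mu|(\tau-2)/D+\tau^2 .
\]
If $|z_\mu|\le M+\tau$, the change is at most $2\tau(M+\tau)+\tau^2$. So the nonnegative function $\sum_\mu z_\mu^2$ has drift at most $-1$ on $B\setminus B_0$, for some finite $B_0\subseteq B$. By optional stopping, from every state of $B$ the chain almost surely hits $B_0$ or leaves $B$. From $B_0$ it leaves $B$ within a bounded time with probability bounded below. It therefore leaves $B$ almost surely, for every $M$.

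{\it Attractors.} In the error-free dynamics, (\ref{anti}) prevents $|z_\mu|$ from increasing when it exceeds $|\Delta_\mu|$. From any state this dynamics stays in a finite set, and so leads to an attractor with the same separations. Unbounded separations thus give infinitely many attractors.
\end{pf}

\section{Time Scale Analysis}

In this section $D=2$. For a step $d=e_p-e_q$, let $g,h$ be the other two sites. The four {\it forms} of the step are
\begin{equation}
z_p,\quad -z_q;\qquad z_p+z_g,\quad z_p+z_h .
\label{forms}
\end{equation}
They make two pairs, each with sum $z_p-z_q$. Each form $f$ equals $z(T)$ for one of the four sets $T$ containing $p$ but not $q$, and we write $n_f=n_T$. Summing the decisions shows that the step taken is $d$ exactly when
\begin{equation}
A_d:=\Lambda(d)+\sum_fY_f<0 .
\label{Ad}
\end{equation}
Here $Y_f=n_f\sgn f$ if $f\ne0$, and $Y_f$ is a sum of $n_f$ independent fair signs if $f=0$. We have $A_d=A$ if $p$ is on Exo-1, and $A_d=-A$ otherwise.

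Put $R=\sum_f\sgn f$. If all types are equally frequent, the mean of $A_d/N$ is $R/8$. Table~\ref{tab} shows that this reproduces the nonzero attendance levels of~\cite{LW}. In the pink state, the single vanishing form supplies as many coins as there are votes in the margin.

\begin{table}[htp]
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Attractor & $m$ & $(z_0,z_{0'},z_1,z_{1'})$ & Signs of forms & $R/8$\\\hline
Blue & 0 & $(1,-1,0,0)$ & $(+,+,+,+)$ & 1/2\\
 & & $(1,-1,1,-1)$ & $(+,+,+,0)$ & 3/8\\\hline
Red & 1 & $(1,0,0,-1)$ & $(+,0,+,0)$ & 1/4\\\hline
Green & 2 & $(2,0,-1,-1)$ & $(+,0,+,+)$ & 3/8\\
 & & $(2,0,0,-2)$ & $(+,0,+,0)$ & 1/4\\\hline
Pink & 3 & $(2,1,-1,-2)$ & $(+,-,+,0)$ & 1/8\\\hline
\end{tabular}
\end{center}
\caption{\label{tab} The forms of the step $e_0-e_{0'}$ in representative states.}
\end{table}

Call a step {\it rare} if $R\ge1$. If $z_p\le z_q$, each pair in (\ref{forms}) contributes at most zero to $R$. If $z_p>z_q$, each pair has signs $\{+,-\}$, $\{+,0\}$ or $\{+,+\}$. Consequently a step that is not calm is rare, and a rare step has at most $R$ vanishing forms.

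\begin{lemma}\label{phi}
Let $\Phi=\max\{\max_p|z_p|,\ P-1,\ 2\}$. Then $|m|\le\Phi+1$. A rare step raises $\Phi$ by at most one, and no other step raises it.
\end{lemma}

\begin{pf}
We have $|m|\le P$, and any step changes $\Phi$ by at most one. Consider a step $e_p-e_q$ that is not rare. It is calm, so it raises $P$ only if $z_p=z_q=0$. In that case the other coordinates are $\pm L$, and the new value of $P-1$ is $L\le\Phi$.

The step could raise a coordinate above $\Phi$ only if $z_p=\Phi$. Then $z_q<z_p$, since otherwise $P\ge2\Phi>\Phi+1$. Moreover $z_p+z_g$ and $z_p+z_h$ are both nonnegative. Thus $R\ge1$, a contradiction. The case $z_q=-\Phi$ is symmetric.
\end{pf}

Without rare steps, $\Phi=2$ and $|m|\le3$. This is the four-stage bound of~\cite{LW}.

\medskip
\begin{pf}[Proof of Theorem~\ref{time}]
Implied constants depend only on $\tau$. In a well-mixed population, $n_f=N/8+O(N^{3/5})$ and $\Lambda(d)=O(N^{3/5})$. By (\ref{Ad}), a rare step with fewer than $R$ vanishing forms is impossible for large $N$. One with exactly $R$ vanishing forms requires all but $O(N^{3/5})$ of at least $N/8-O(N^{3/5})$ coins to fall in a prescribed way. So, given the past and the link, a rare step occurs with probability at most
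\[
\epsilon=2^{-N/8+CN^{3/5}\log N},
\]
where $C$ is a constant.

(a) We use an exponential drift argument, as in~\cite{Hajek}. Put
\[
\delta=4^{-2\tau},\qquad \lambda=\frac{\delta}{16\tau\epsilon},\qquad H=\lambda^{\Phi-2}.
\]
For large $N$ we have $\lambda\ge2$. Let $J$ count the rare steps in a block of two periods. Then
\[
\E\lambda^J\le(1+\epsilon\lambda)^{2\tau}\le e^{\delta/8}\le1+\delta/4 .
\]
With probability at least $((1-\epsilon)/2)^{2\tau}\ge\delta$, the links follow Lemma~\ref{descent} and $J=0$. In that event the block takes $P$ to at most $\max(P-2,1)$. Since $P-1\le\Phi\le\max(P,2)$ in every state, it takes $\Phi$ to at most $\max(\Phi-1,2)$.

Let $H'$ be the value of $H$ after the block. By Lemma~\ref{phi}, from a state with $\Phi\ge3$,
\begin{equation}
\E H'\le\big[1+\tfrac\delta4-\delta(1-\lambda^{-1})\big]H\le(1-\tfrac\delta4)H .
\label{drift}
\end{equation}
From a state with $\Phi=2$ we have $\E H'\le1+\delta/4$. In both cases $\E H'\le(1-\delta/4)H+\delta/2$. Starting from $H=1$, this gives $\E H\le2$ at the ends of blocks and $\E H\le4$ at all times.

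By Markov's inequality, $\Pr(|m|\ge M)\le4\lambda^{-(M-3)}$ at each time. Since $\log_2\lambda=N/8-O(N^{3/5}\log N)$, a union bound over times proves (a).

(b) We describe a trial that starts at the end of a period with $\Phi=2$ and reaches $m=M$ within $M+3$ periods. Each prescribed link costs a factor $1/2$ in probability. A step whose opposite step is rare has probability at least $1-\epsilon$, given the link. A step with $R=0$ and a vanishing form has probability at least $2^{-O(N^{3/5})}$: prescribe $O(N^{3/5})$ coins to cancel the bias in (\ref{Ad}), and require the others to have a nonpositive sum.

Initially $P\le3$, so two periods give $P\le1$ with probability at least $\delta$. Every step changes $z_0+z_1$ by $\pm1$, and every error changes $m$ by $\pm1$. As $\tau$ is odd, $z_0+z_1+m$ is even at the end of each period. The state is therefore $0$, or $e_p-e_q$ on an error link. In the latter case, hop the entry $+1$ along its regular link $\tau-1$ times and let the error cancel it. This gives $0$ at the end of a period. Then spend $\tau-1$ regular steps leaving $0$ and returning in pairs. So far the probability is at least a constant, and the state is $0$ just before an error.

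Take $i,j,k,l$ as in the proof of Theorem~\ref{inf}(a). From $L\rho$ just before an error, follow the three steps (\ref{cycle}). Then make $(\tau-3)/2$ pairs of steps $-\alpha,\alpha$. This ends at $(L+1)\rho$ just before the next error. Given the links, the probabilities are as follows.
\begin{enumerate}
\item The error step $e_j-e_k$ has $z_j=z_k=0$. Thus $R=0$ and some forms vanish, so its probability is at least $2^{-O(N^{3/5})}$.
\item The step $\alpha$ has forms $L,-1,L-1,0$. For $L=0$ the opposite step is rare. For $L=1$ we have $R=0$ with vanishing forms. For $L\ge2$ exactly one form vanishes. The step is possible by Lemma~\ref{steps}, so at least one outcome of the coins produces it, and its probability is at least $2^{-N/8-O(N^{3/5})}$.
\item The step $\beta$ is certain.
\item At $(L+1)\rho$ the step $\alpha$ is not calm, so $-\alpha$ has probability at least $1-\epsilon$. The return is certain, since by (\ref{add}) it lowers $F$ by $c(j,l)-c(i,l)$.
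\end{enumerate}
The error made at $(M-1)\rho$ gives $m=M$. The factor $2^{-N/8}$ has been paid for $L=2,\dots,M-2$. The trial thus succeeds with probability at least
\[
\pi_M=2^{-(M-3)N/8-O(MN^{3/5})}.
\]

After $M+3$ periods we have $\Phi=O(M)$, whatever the outcome. By (\ref{drift}), the probability that none of the next $n$ blocks ends with $\Phi=2$, starting from $\Phi\ge3$, is at most $H(1-\delta/4)^n$. A new trial can therefore begin after a mean time $O(1+\log H)=O(MN)$. Hence $\E t_M\le O(MN)/\pi_M$. Since $M\le4(M-3)$, this proves (b) for large $N$, uniformly in $M$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{limits}]
(a) Put $w=z_0+z_{1'}$. Let $n_m=n_{\{0,0'\}}$ and $n_w=n_{\{0,1'\}}$. Require that $n_m-N/8$ and $N/8-n_w$ both lie in $(5\sqrt N,6\sqrt N)$. Require also that every other $n_T$ is within $\sqrt N$ of $N/8$, and that $|\Lambda(d)|<\sqrt N$ for every step $d$.

These conditions hold on a nonempty open set of the rescaled fluctuations of the type counts. For example, add $2.75\sqrt N$ agents to each of the two types counted by $n_m$, and remove as many from each type counted by $n_w$. By the multinomial central limit theorem, they have positive limiting probability.

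One form of each error step is $\pm m$, and one form of each regular step is $\pm w$. The smallest value of $A_d$ is
\[
\Lambda(d)+\sum_{f>0}n_f-\sum_{f\le0}n_f .
\]
For large $N$, a step is therefore impossible if (i) at least three of its forms are positive, or (ii) two are positive and one of them is $\pm m$, or (iii) it is regular and has two positive forms other than $\pm w$.

We claim that two properties are preserved together: $|m|\le2$, and no error link has $z_p\ge2$ and $z_q\le-2$. Write $\bar p$ for the partner of $p$.

A step $e_p-e_q$ breaking the first property is an error step with $z_p+z_{\bar p}=2$. By (i) and (ii), it has $z_p\le0\le z_q$. Then $z_{\bar p}\ge2$ and $z_{\bar q}\le-2$, contrary to the second property.

Suppose a step breaks the second property on the error link $\{p,q\}$. By symmetry under a change of sign, assume it raises $z_p$ from $1$ to $2$. If the step is $e_p-e_q$, then $z_q\le-1$ beforehand, and at least three forms are positive. So it is $e_p-e_{\bar p}$, and $z_q\le-2$. Its form $z_p$ is positive, while $z_p+z_q=\pm w$ is negative. By (iii), $z_p+z_{\bar q}\le0$. Hence $z_q+z_{\bar q}\le-3$, contrary to the first property. Both properties hold at $z=0$, which proves (a).

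(b) There are at most $5^3$ states with $\Phi=2$, and eight steps from each. For a rare step among these, $A_d$ is now fixed by the sample and the initial coins. It is a sum of $N$ independent signs with mean $R/8\ge1/8$. By Hoeffding's inequality, all these sums are positive with probability at least $1-1000e^{-N/128}$. Lemma~\ref{phi} then gives $\Phi=2$ at all times.
\end{pf}

\section{Conclusion}

When ties are broken by fresh coins, antipersistence does not limit the number of attractors of the finite two-channel game. For three or more signals it implies that infinitely many are reached, however far apart the errors are. A step that antipersistence makes certain can always be repeated once more, and the second channel lets these overshoots accumulate.

For two signals, the picture of Lee and Wong is accurate in a large typical population up to times $2^{N/8-o(N)}$. For odd $\tau$ it fails just beyond this scale in asymptotically at least half of the samples, and each further stage costs another factor $2^{N/8+o(N)}$. A fixed random tie preference, which is a minimal form of the diversity studied in~\cite{WLG}, makes their bound permanent with high probability.

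We have not determined the exact fraction of two-signal samples with infinitely many attractors. For large $N$ it is at least $1/2-o(1)$ and bounded away from one. The exact escape exponents for even $\tau$ and for $D\ge3$ also remain open.

\end{document}
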